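# The Screening Capacity of Conditional Kernel Scores in a Weak Interaction Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* Screening by the conditional martingale difference divergence compares all candidate predictors through one kernel on the conditional set. We determine what the best such kernel can achieve in a model with $n$ observations, a binary response and $p$ independent symmetric candidates. One candidate interacts, with strength $\rho$, with one of $N$ orthogonal sign-valued functions of the conditional set. Suppose that $m=o(p)$ candidates are kept and $n^{-1/2}\le\rho=o(1/\log(nN))$. For scores that sum over pairs of observations, with arbitrary dependence on the responses and the conditional set, the *sure screening property* has the sharp boundary
$$\log(p/m)=\tfrac12\{n\rho^2-N\log(1+n\rho^2/N)\}.$$
If also $n\rho^2\log n=o(N)$, the best average retention probability of a fixed number $M$ of such scores is $\min\{1,Mn^2\rho^4/(4N\log(p/m))\}+o(1)$. We also find the boundary for unequal strengths. Within this model, the results give the largest usable conditional set and the exact price that a single score pays for not tuning its cardinality.

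## 1. Introduction

Variable screening reduces a long list of predictors to a short one that should still contain the active ones. Fan and Lv (2008) formalized this goal as the sure screening property. Model-free procedures use distance correlation (Li et al., 2012), martingale difference correlation (Shao and Zhang, 2014) and related measures.

Marginal measures can miss a predictor that acts only together with others. Barut et al. (2016) addressed this by conditioning on a given set of variables. Fang et al. (2022) introduced a kernel method for the same purpose, based on the conditional martingale difference divergence (CMD) and its normalized version (CMC). When the population scores of active variables are at least of order $n^{-\kappa}$, their uniform bound allows $\log p=o(n^{(1-2\kappa)/3})$. The bound contains no penalty for the size of the conditional set, because the signal is measured through the kernel itself. They recommend $\lfloor\sqrt{n/\log n}\rfloor$ conditioning variables and ask for a method that avoids tuning this number.

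Kernel statistics are known to lose power in high dimension (Reddi et al., 2014). For Gaussian data, Han and Shen (2021) obtained exact fixed-level power formulas for a class of smooth radial kernels. He et al. (2025) showed that the conditioning kernel strongly affects power and proposed learning it. The principle that one test or kernel cannot serve many orthogonal alternatives appears in Janssen (2000) and Kamath et al. (2020). Optimally weighted quadratic tests are classical in Gaussian sequence models (Ingster and Suslina, 2003).

Lower bounds for general polynomial tests have been studied in average-case complexity. Kunisky et al. (2019) relate polynomials with small null tails to the low-degree likelihood ratio. Diakonikolas et al. (2025) treat polynomial threshold tests for non-Gaussian component analysis, and Hsieh et al. (2026) treat several classes of symmetric statistics. To our knowledge, none of these results gives the exact exponent at the vanishing false positive rate $m/p$ that screening requires.

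Two questions therefore remain. How much can be gained by choosing the kernels freely, even from the observed responses and conditioning variables? And what does a large or untuned conditional set cost? We answer both for weak interactions with independent candidates, as specified in model (2.1) and Conditions (A1)–(A2).

The contributions are as follows. First, we find the sure screening boundary, with its constant, for all pairwise scores. The lower bound assumes no smoothness, positivity or moments of the kernels, and an explicit kernel attains it. Second, for many interactions of equal strength, we find the optimal retention probability beyond the boundary. Third, we show that one score serving all cardinalities of the conditional set needs a squared signal larger by the square root of an explicit logarithm.

Section 2 introduces the model and the scores. Section 3 states the screening theorems, Section 4 applies them to the conditional set, and Section 5 concludes. The theorems are proved in the appendix.

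## 2. General methodology

**Notations.** Limits are taken as $n\to\infty$, and quantities may depend on $n$ unless called fixed. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Set
$$\varphi(u)=-u-\log(1-u),\qquad u<1.$$

### 2.1 Pairwise Scores

**A motivating example.** Let the conditional set $\boldsymbol Z$ consist of $d$ independent fair signs, and let $X_J$ be an independent standard normal variable. Suppose a sign-valued response has conditional mean $\rho Z_aZ_b\operatorname{sgn}(X_J)$, where $a\ne b$. Conditioning on $\boldsymbol Z$ makes $X_J$ active. However, $Y$ is independent of $\boldsymbol Z$, so a sample of $(Y,\boldsymbol Z)$ says nothing about $(a,b)$. A kernel built from that sample has to serve all $\binom d2$ pairs.

More generally, let $\boldsymbol Z$ be any random vector. Let $f_1,\dots,f_N$ be $\{\pm1\}$-valued functions, called *patterns*, with $E\{f_r(\boldsymbol Z)f_{r'}(\boldsymbol Z)\}=0$ for $r\ne r'$. The candidates $X_1,\dots,X_p$ are i.i.d. and independent of $\boldsymbol Z$. Their law is symmetric with no atom at zero. The response $Y\in\{\pm1\}$ satisfies
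$$E(Y\mid\boldsymbol X,\boldsymbol Z)=\theta f_r(\boldsymbol Z)\operatorname{sgn}(X_J),\qquad \rho_r\le|\theta|\le1.\tag{2.1}$$
The patterns and levels $\rho_r>0$ are known, while $J$, $r$ and $\theta$ are unknown. We observe $n$ i.i.d. copies. The signal has a kernel-free meaning, since $\theta^2=E\{E(Y\mid X_J,\boldsymbol Z)-E(Y\mid\boldsymbol Z)\}^2$.

**Definition 1.** Let $\mathcal F$ be generated by $(Y_i,\boldsymbol Z_i)_{i\le n}$ and any independent randomization. A *pairwise score* is a function
$$W(x)=\sum_{i,l=1}^n h_{il}(x_i,x_l),\qquad x\in\mathbb R^n,$$
where the measurable real functions $h_{il}$ may depend arbitrarily on $\mathcal F$. Screening by $W$ evaluates it on each candidate's column of observations and keeps the $m$ largest values, breaking ties at random. We write $\Pi_W(r,\theta)$ for the probability that $X_J$ is kept. It does not depend on $J$.

**Remark 1.** Put $a_{il}=Y_iY_lk_1(\boldsymbol Z_i,\boldsymbol Z_l)$ and $b_{il}=k_2(x_i,x_l)$. The estimators of Fang et al. (2022) are
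$$\widehat{\rm CMD}=\frac{\sum_{i\ne l}a^*_{il}b^*_{il}}{n(n-3)},\qquad
\widehat{\rm CMC}=\frac{\sum_{i\ne l}a^*_{il}b^*_{il}}{(\sum_{i\ne l}a^{*2}_{il}\sum_{i\ne l}b^{*2}_{il})^{1/2}}.$$
The star denotes U-centering (Székely and Rizzo, 2014), with diagonals first set to zero, and $0/0=0$. The first estimator is linear in $(b_{il})$, so it is a pairwise score for all kernels chosen from $\mathcal F$. Definition 1 does not cover kernels tuned on the candidate's own column, or general kernels applied to its empirical regression residuals.

### 2.2 Screening Capacity

**Definition 2.** Let $a_r=n\rho_r^2$. The *screening capacity* is
$$\mathcal C=\frac12\max_{0\le\lambda<\min_ra_r}\Big\{\lambda-\sum_{r=1}^N\varphi(\lambda/a_r)\Big\}.$$
From now on $\lambda$ denotes the maximizer, $u_r=\lambda/a_r$ and $y_r^*=u_r/(1-u_r)$.

**Proposition 1.**

(a) We have $\sum_r y_r^*/a_r=1$, $\ 2\mathcal C=\sum_r\varphi(-y_r^*)$, $\ \sum_ru_r^2\le\lambda$ and $\lambda/4\le\mathcal C\le\lambda/2$.

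(b) If all $\rho_r=\rho$, then $\mathcal C=\frac12\{n\rho^2-N\log(1+n\rho^2/N)\}$.

(c) If $\max_ru_r\to0$, then $\mathcal C\sim(4\sum_ra_r^{-2})^{-1}$.

*Proof.* The objective is strictly concave with an interior maximum. Its stationarity equation is $\sum y_r^*/a_r=1$, or equivalently $\lambda=\sum u_r^2/(1-u_r)$. Part (a) follows because $\varphi(-y_r^*)=u_r^2/(1-u_r)-\varphi(u_r)$ and $0\le2\varphi(u)\le u^2/(1-u)$ on $[0,1)$. In (b), $y_r^*=n\rho^2/N$. In (c), $\lambda\sim\lambda^2\sum a_r^{-2}$ and $\sum\varphi(u_r)\sim\lambda/2$. ∎

## 3. Kernel-based Variable Screening

### 3.1 Sure Screening Property

Write $L=\log(p/m)$ and $\Lambda=\log(nN)$. Let $\rho_{\min}$ and $\rho_{\max}$ be the smallest and largest levels. We assume the following conditions.

**(A1)** $L\to\infty$.

**(A2)** $n\rho_{\min}^2\ge1$ and $\rho_{\max}\Lambda\to0$.

Condition (A1) says that a vanishing fraction of the candidates is kept. Condition (A2) holds, for example, when $\rho_r^2=n^{-\kappa}$ with $0<\kappa\le1$ and $N$ is polynomial in $n$.

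**Theorem 1.** *Assume model (2.1), (A1) and (A2), and fix $\epsilon\in(0,1)$.*

*(a) If $L\le(1-\epsilon)\mathcal C$, then the score*
$$W^\circ(x)=\sum_{i\ne l}Y_iY_l\operatorname{sgn}(x_i)\operatorname{sgn}(x_l)\sum_{r=1}^N\frac{f_r(\boldsymbol Z_i)f_r(\boldsymbol Z_l)}{\rho_r^2}$$
*satisfies $\inf_{r,\theta}\Pi_{W^\circ}(r,\theta)\to1$.*

*(b) If $L\ge(1+\epsilon)\mathcal C$, then every sequence of pairwise scores satisfies*
$$\limsup_{n\to\infty}\ \inf_{r,\theta}\Pi_W(r,\theta)<1.$$

*(c) If the candidates are sign-valued, (b) also holds for ranking by $\widehat{\rm CMC}$. Here $k_1$ is any symmetric kernel and $k_2$ any strictly positive definite kernel, and both may depend on $\mathcal F$.*

**Remark 2.** The statistic $W^\circ/\{n(n-1)\}$ is an unbiased estimator of ${\rm CMD}^2$ for $k_1(z,z')=\sum_r\rho_r^{-2}f_r(z)f_r(z')$ and $k_2(x,x')=\operatorname{sgn}(xx')$. Thus a deterministic kernel attains the boundary for all kernels learned from $\mathcal F$.

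**Remark 3.** The boundary limits pairwise scores, and other scores can pass it. With equal levels, consider $\max_r|\sum_iY_if_r(\boldsymbol Z_i)\operatorname{sgn}(x_i)|$. By Hoeffding's inequality, an inactive candidate exceeds $(1-\zeta)n\rho$ with probability at most $2Ne^{-(1-\zeta)^2n\rho^2/2}$. For fixed $\zeta\in(0,1)$, the active candidate exceeds it with probability tending to one when $n\rho^2\to\infty$. Under (A1), this score therefore screens surely if $L+\log N\le(1-\epsilon)n\rho^2/2$. In contrast, $\mathcal C\sim n^2\rho^4/(4N)$ when $N\gg n\rho^2$.

### 3.2 Extension beyond the Boundary

Suppose all levels equal $\rho$. Given $M$ pairwise scores, keep the union of their top-$m$ lists. Let $\overline\Pi$ be the probability of keeping $X_J$, averaged over the $2N$ choices of $r$ and $\theta=\pm\rho$.

**Theorem 2.** *Assume model (2.1) with equal levels, (A1), (A2) and $n\rho^2\log n=o(N)$. For fixed $M$, the supremum over all $M$-tuples of pairwise scores satisfies*
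$$\sup\overline\Pi=\min\Big\{1,\frac{MN^*}{N}\Big\}+o(1),\qquad N^*=\frac{n^2\rho^4}{4L}.$$

In this regime one score can cover $N^*$ patterns, and spreading it over more patterns brings no first-order gain. A fixed number of bandwidths can improve coverage by at most that number.

**Remark 4.** Since $\mathcal F$ includes randomization, Theorem 1(b) and the upper bound on $\overline\Pi$ also apply to continuous responses such as $g(\boldsymbol Z)+Y|\varepsilon|$. Here $\varepsilon$ is independent noise and the main effect $g$ does not depend on $(J,r,\theta)$.

## 4. Examples

In both examples $\boldsymbol Z$ consists of independent fair signs. The patterns are the products of $k$ distinct coordinates, with $k\ge1$ fixed, and (A1) is assumed.

**Example 1 (The largest conditional set).** Let $\boldsymbol Z$ have $d$ coordinates, so $N=\binom dk$. Let $\rho^2=n^{-\kappa}$ with fixed $\kappa\in(0,1)$. Proposition 1(b) gives
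$$\mathcal C\sim\begin{cases}n^{1-\kappa}/2,& d^k\ll n^{1-\kappa},\\ k!\,n^{2-2\kappa}/(4d^k),& d^k\gg n^{1-\kappa}.\end{cases}$$
Suppose $L=o(n^{1-\kappa})$ and put
$$d^*=\{k!\,n^{2-2\kappa}/(4L)\}^{1/k}.$$
By Theorem 1, some pairwise score screens surely if $d\le(1-\epsilon)d^*$. None does if $d\ge(1+\epsilon)d^*$, as one sees by restricting to patterns in the first $\lceil(1+\epsilon)d^*\rceil$ coordinates.

Now take the recommended size $d=\lfloor\sqrt{n/\log n}\rfloor$ and $k\ge4$. Theorem 2 gives $\overline\Pi\to0$ for every fixed number of pairwise scores, however slowly $p/m$ diverges. The polynomial-time score in Remark 3 still succeeds up to $L=(1-\epsilon)n^{1-\kappa}/2$.

**Example 2 (An untuned conditional set).** Let $\boldsymbol Z$ have $D$ ordered coordinates, and call the largest index in a pattern its *depth*. Put $N_d=\binom dk$ and define $b_d>0$ by
$$\tfrac12\{b_d-N_d\log(1+b_d/N_d)\}=L.$$
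A score tuned to the first $d$ coordinates has the boundary $n\rho^2=b_d$. We ask how much more signal one score needs to handle every depth.

**Corollary 1.** *Suppose $G=\log(N_D/L)\to\infty$. For fixed $c>0$, give each pattern of depth $d$ the level $n\rho_r^2=c\sqrt G\,b_d$, and assume (A2). Some pairwise score screens surely, uniformly over the patterns, if $c>1$. None does if $c<1$.*

*Proof.* Since $\varphi(-y)\le\min(y,y^2/2)$, we have $b_d\ge2\max(L,\sqrt{N_dL})$. Also $b_d\sim2\sqrt{N_dL}$ when $N_d/L\to\infty$. In $\sum_d(N_d-N_{d-1})/b_d^2$, the terms with $N_d\le KL$ contribute at most $K/(4L)$. For the remaining terms, $N_d/N_{d-1}\to1$ uniformly. Letting $n$ and then $K$ tend to infinity shows that the sum is $(1+o(1))G/(4L)$.

Hence $\sum a_r^{-2}\sim1/(4c^2L)$. Proposition 1(a) gives $\lambda\le1/\sum a_r^{-2}=O(L)$, whereas $\min a_r\ge2c\sqrt G\,L$. Proposition 1(c) now gives $\mathcal C\sim c^2L$, and Theorem 1 applies. ∎

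**Remark 5.** The factor $\sqrt G$ is the price of using a single ranking. Suppose also that $m\ge D$ and $\log D=o(L)$, and let the tuned score for each $d$ nominate $\lfloor m/D\rfloor$ candidates. This replaces $L$ by $(1+o(1))L$. By Theorem 1(a), the union screens surely at the levels $n\rho_r^2=(1+\epsilon)b_d$, without knowing the depth.

## 5. Conclusion

In model (2.1) with weak signals, the capacity $\mathcal C$ describes how far CMD screening can be improved by choosing kernels from the responses and the conditional set. With equal levels, conditioning is free to first order while $N\ll n\rho^2$. Once $N\gg n\rho^2$, the admissible value of $\log(p/m)$ is inversely proportional to $N$.

We have not treated dependent candidates or signals of constant size. Theorem 2 is proved only for a fixed number of unnormalized scores, and its extension to a growing number is left open.

## Appendix

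The lower bounds have three steps. We reduce screening to a rare level set of a quadratic polynomial in signs. Success forces that polynomial to be large at the signal vectors. We then construct a law on the cube with the corresponding second moments and small divergence from the uniform law, which shows that the level set cannot be too rare.

### A. Standard Facts

Let $P_\mu$ be the product law on $\{\pm1\}^n$ with mean vector $\mu$. Norms $\|\cdot\|_q$ of functions refer to $P_0$. A *centered quadratic* is
$$R(x)=x^TAx+b^Tx,$$
where $A$ is symmetric with zero diagonal. Its variance under $P_0$ is $\sigma^2=2\|A\|_F^2+\|b\|^2$, and its mean under $P_\mu$ is $R(\mu)$. The *influence* of a variable is the sum of the squared coefficients of the monomials containing it. A polynomial is *$\tau$-regular* if every influence is at most $\tau$ times its variance.

**(F1)** Polynomials of degree at most two satisfy $\|Q\|_q\le(q-1)\|Q\|_2$ for $q\ge2$. Under $P_\mu$ with $\|\mu\|_\infty\le1/2$, they satisfy $EQ^4\le C(EQ^2)^2$ with a universal $C$ (O'Donnell, 2014, Chapters 9–10). Hölder's inequality and the Paley–Zygmund inequality, applied to $(Q-EQ)_+$, then give a universal $c_0>0$ such that every nonconstant $Q$ satisfies
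$$P_\mu\{Q-EQ>c_0\operatorname{sd}(Q)\}\ge c_0.$$

**(F2)** Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $B$. For $0<\vartheta\le1$ (Tropp, 2015, Theorems 5.1.1 and 6.1.1),
$$E\|S\|\le(1+\vartheta)\|ES\|+B\Lambda/\vartheta,\qquad E\|S-ES\|\le C\big(\sqrt{B\Lambda\|ES\|}+B\Lambda\big).$$

**(F3)** For every $\delta>0$ there is $\tau>0$ such that every nonzero $\tau$-regular centered quadratic satisfies $\sup_zP_0(|R-z|\le\tau\sigma)\le\delta/2$. This combines the invariance principle of Mossel et al. (2010) with the inequality of Carbery and Wright (2001).

### B. Reduction to the Cube

Put $s_r=(Y_if_r(\boldsymbol Z_i))_{i\le n}$ and $\mu_r=\rho_rs_r$.

**Lemma 1.** *For each pairwise score there is a random set $\Omega=\{R>t\}\subset\{\pm1\}^n$, with $R$ a centered quadratic, such that*
$$P_0(\Omega)\le L^2e^{-L},\qquad \Pi_W(r,\theta)\le E\,P_{\theta s_r}(\Omega)+2/L\quad\text{for all }r,\theta.$$
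*The joint law of $\Omega$ and $(s_1,\dots,s_N)$ does not depend on $(r,\theta)$.*

*Proof.* Under (2.1), $Y$ is a fair sign independent of $\boldsymbol Z$. Given $\mathcal F$, the columns are independent and the inactive ones have their original law. The absolute values in the active column also have their original law. Its signs are independent of them and have law $P_{\theta s_r}$.

Let $\pi(w)$ be the probability, given $\mathcal F$, that an inactive score is at least $w$. Set $\mathcal E=\{x:\pi(W(x))\le Le^{-L}\}$. An inactive column lies in $\mathcal E$ with conditional probability at most $Le^{-L}$.

Suppose the active column lies outside $\mathcal E$. The number $B$ of inactive scores at least as large as the active score is then conditionally binomial, with parameters $p-1$ and $\pi>Le^{-L}$. With random tie-breaking, the retention probability is at most $E\{m/(B+1)\}\le m/(p\pi)\le1/L$.

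Now fix the absolute values in the active column. The score becomes a polynomial of degree at most two in the signs, so the corresponding section of $\mathcal E$ has the form $\{R>t\}$. By Markov's inequality its $P_0$-measure exceeds $L^2e^{-L}$ with probability at most $1/L$. In that case take $\Omega$ empty, and otherwise take $\Omega$ to be the section. ∎

### C. Properties of the Gram Matrices

For $y\in\mathbb R^N$, define
$$\Sigma(y)=\frac1n\sum_ry_rs_rs_r^T,\qquad \bar y=\frac1n\sum_ry_r,\qquad \Delta(y)=\Sigma(y)-\bar yI.$$
The matrix $\Delta(y)$ has zero diagonal.

**Lemma 2.** *Assume (A2). Let $y\in[0,K]^N$ be deterministic, with $K$ fixed and $\bar y\le2\rho_{\max}^2$. Then $\|\Sigma(y)\|\le K+o_P(1)$, $\ E\|\Sigma(y)\|\le2\max_ry_r+\bar y\Lambda$, and*
$$\|\Delta(y)\|_F^2=\|y\|^2+o_P(1+\|y\|^2),$$
$$-\log\det\{I\pm\Delta(y)\}=\sum_r\varphi(\mp y_r)+o_P(1+\|y\|^2).$$
*The statement for $I-\Delta(y)$ requires $K<1$.*

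*Proof.* The vectors $v_i=(\sqrt{y_r/n}\,s_{ri})_{r\le N}$ are i.i.d., have squared norm $\bar y$, and have Gram matrix $\Sigma(y)$. The matrix $S=\sum v_iv_i^T$ has mean $\operatorname{diag}(y)$ and the same nonzero eigenvalues as $\Sigma(y)$. Fact (F2) gives $\|S-\operatorname{diag}(y)\|=o_P(1)$ and both norm bounds.

Next, $\|\Delta(y)\|_F^2=\sum_{i\ne l}\langle v_i,v_l\rangle^2$. The conditional mean $E(\langle v_1,v_2\rangle^2\mid v_1)=\|y\|^2/n^2$ is constant, so terms from distinct unordered pairs are uncorrelated. The sum has mean $(1-1/n)\|y\|^2$ and variance at most $2\bar y^2\|y\|^2$. This proves the Frobenius estimate.

Pad the eigenvalues of $\Delta(y)$ and the entries of $y$ with zeros to length $\max(n,N)$. By Weyl's inequality, the lists can be matched with maximal error $\|S-\operatorname{diag}(y)\|+\bar y=o_P(1)$. The function $g(u)=\varphi(u)-u^2/2$ has derivative $u^2/(1-u)$. Hence $|g(u)-g(u')|\le C|u-u'|(u^2+u'^2)$ when $u,u'$ are below one and bounded away from it. Since $\operatorname{tr}\Delta=0$,
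$$-\log\det(I\pm\Delta)=\tfrac12\|\Delta\|_F^2+\operatorname{tr}g(\mp\Delta),$$
and the determinant estimate follows. ∎

The next bound also covers weights chosen after seeing the data.

**Lemma 3.** *For deterministic $q\in(0,1]^N$, let $\Gamma$ be the smallest number such that $\|\Delta(y)\|_F^2\le\Gamma\sum_ry_r^2/q_r$ for all $y\in\mathbb R^N$. For $0<\vartheta\le1$,*
$$E\Gamma\le1+\vartheta+\frac{4\Lambda}{\vartheta n^2}\Big(2n+\Lambda\sum_rq_r\Big).$$

*Proof.* Put $w_i=(\sqrt{q_r}s_{ri})_r$ and $D_l=\operatorname{diag}(s_{1l},\dots,s_{Nl})$. Expanding the Frobenius norm gives
$$n^2\Gamma=\Big\|\sum_{i\ne l}D_lw_iw_i^TD_l\Big\|.$$
For a uniformly random subset $U$ of $\{1,\dots,n\}$, the matrix inside the norm equals $4E_U\sum_{l\notin U}D_lS_UD_l$, where $S_U=\sum_{i\in U}w_iw_i^T$.

Fix $U$. Given $S_U$, the summands $D_lS_UD_l$ are independent, with norm $\|S_U\|$ and mean $|U|\operatorname{diag}(q)$. By (F2), their sum has expected norm at most $(1+\vartheta)n^2/4+\Lambda E\|S_U\|/\vartheta$. A second use of (F2) gives $E\|S_U\|\le2n+\Lambda\sum q_r$. Convexity of the norm completes the proof. ∎

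### D. A Law with Prescribed Second Moments

All inputs in this section are deterministic. Fix $K$ and $\zeta\in(0,1)$. Let $\Sigma\succeq0$ be an $n\times n$ matrix with constant diagonal $\gamma$ and $\|\Sigma\|\le K$. Let $\mu\in\{\pm\beta\}^n$ with $\beta\ge0$, and assume $(\gamma+\beta^2)\log n\to0$. Put
$$\Delta=\Sigma-\gamma I,\qquad \mathcal I=\tfrac12\{n\beta^2-\log\det(I+\Delta)\}.$$

**Lemma 4.** *There are $\eta=\eta(K,\zeta)\in(0,1/2]$ and, for large $n$, laws $\nu$ on $\{\pm1\}^n$ with the following properties. The error terms are uniform over centered quadratics $R$.*

*(a) $\|d\nu/dP_0\|_{1+\eta}\le\exp\{\frac{\eta}{1+\eta}(1+\zeta)\mathcal I\}$.*

*(b) $E_\nu R=R(\mu)+(1-\beta^2)\operatorname{tr}(A\Delta)+o(\sigma)$.*

*(c) If $\beta=0$ and $\|\Sigma\|\log n\to0$, then $x\sim\nu$ and $\xi\sim P_0$ can be coupled so that $E|R(x)-R(\xi)-\operatorname{tr}(A\Delta)|=o(\sigma)$.*

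*Proof.* We use a clipped version of the conditional linear family of Qaqish (2003). Write
$$I+\Delta=(I+H)D(I+H)^T,$$
with $H$ strictly lower triangular and $D$ diagonal. The matrix $I+\Delta$ has unit diagonal and dominates $(1-\gamma)I$, so the pivots satisfy $1-\gamma\le D_i\le1$. Also $\sum_lH_{il}^2D_l=1-D_i\le-\log D_i$. For large $n$, therefore,
$$\sum_lH_{il}^2\le2\gamma,\qquad \|H\|\le1+\sqrt{2(1+K)},\qquad \|\mu\|^2+\|H\|_F^2\le\frac{2\mathcal I}{1-\gamma}.\tag{D.1}$$

Let $\tau=\{(\gamma+\beta^2)\log n\}^{1/4}$. For $i=1,\dots,n$ in turn, set $\omega_i=\mu_i+\sum_{l<i}H_{il}e_l$ and let $\tilde\omega_i$ be its projection onto $[-\tau,\tau]$. Draw a sign $x_i$ with conditional mean $\tilde\omega_i$, and set $e_i=x_i-\tilde\omega_i$. Let $\nu$ be the law of $x$.

The $e_i$ are martingale differences, and Hoeffding's lemma gives
$$E\exp\langle v,e\rangle\le\exp(\|v\|^2/2),\qquad v\in\mathbb R^n.\tag{D.2}$$
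Thus $P(\omega_i\ne\tilde\omega_i)\le2\exp\{-(\tau-\beta)^2/(4\gamma)\}$, with no clipping if $\gamma=0$. This probability is *negligible*, meaning $O(n^{-j})$ for every $j$. All variables are polynomially bounded, so clipping changes moments of fixed order negligibly. When no clipping occurs, $x=\mu+(I+H)e$.

*(a)* The density of $\nu$ is $\prod_i(1+\tilde\omega_ix_i)$. For $|w|\le\tau$, Taylor's theorem gives
$$\tfrac12\{(1+w)^{1+2\eta}+(1-w)^{1+2\eta}\}\le e^{\alpha w^2},\qquad \alpha=\frac{\eta(1+2\eta)}{1-\tau}.$$
By successive conditioning, $\prod_i(1+\tilde\omega_ix_i)^{2\eta}e^{-\alpha\tilde\omega_i^2}$ has $\nu$-mean at most one. The Cauchy–Schwarz inequality yields
$$\|d\nu/dP_0\|_{1+\eta}^{1+\eta}=E_\nu(d\nu/dP_0)^\eta\le\big(E_\nu e^{\alpha\|\mu+He\|^2}\big)^{1/2}.$$
We linearize the square with an independent standard normal vector $g$, as in Hsu et al. (2012). If $2\alpha\|H\|^2<1$, then (D.2) gives
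$$E e^{\alpha\|\mu+He\|^2}=Ee^{\sqrt{2\alpha}\langle g,\mu+He\rangle}\le Ee^{\sqrt{2\alpha}\langle g,\mu\rangle+\alpha\|H^Tg\|^2}\le\exp\frac{\alpha(\|\mu\|^2+\|H\|_F^2)}{1-2\alpha\|H\|^2}.$$
Now use (D.1) and choose $\eta$ small.

*(b)* The $e_i$ are uncorrelated. Up to negligible errors, their variances satisfy
$$Ee_i^2=1-E\tilde\omega_i^2=1-\beta^2-\sum_lH_{il}^2Ee_l^2.$$
The numbers $(1-\beta^2)D_i$ solve this recursion exactly. Since $\sum_lH_{il}^2\le1/2$, they differ negligibly from $Ee_i^2$. Hence $x$ has mean $\mu$ and covariance $(1-\beta^2)(I+\Delta)$, up to negligible errors. Every coefficient of $R$ is at most $\sigma$ in absolute value, which proves (b).

*(c)* We first show that $\|H\|\to0$. The identity $(I+H)D=(I+\Delta)(I+H)^{-T}$ shows that $HD$ is the strictly lower triangular part of $\Delta(I+H)^{-T}$. By repeated halving, the strict lower triangle splits into $\lceil\log_2n\rceil$ families of blocks, each family having disjoint rows and columns. Triangular truncation therefore increases the operator norm by at most that factor. Since $\|(I+H)^{-1}\|^2\le1/(1-\gamma)$, we obtain $\|H\|=O(\|\Sigma\|\log n)\to0$.

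Let $v$ be the supremum of $\operatorname{sd}(e^TBe)$ over symmetric $B$ with $\|B\|_F\le1$. From $e_i^2=1-\tilde\omega_i^2-2\tilde\omega_ie_i$ we get
$$e^TBe=\operatorname{tr}B+2\sum_ie_i\Big(\sum_{l<i}B_{il}e_l-B_{ii}\tilde\omega_i\Big)-\sum_iB_{ii}\tilde\omega_i^2.$$
The martingale term has variance at most $8$. The last sum differs negligibly in $L^2$ from $e^TH^T\operatorname{diag}(B)He$. Thus $v\le3+\|H\|^2v+o(1)$, so $v=O(1)$.

Without clipping, $R(x)-R(e)=e^TBe+b^THe$, where $B=H^TA+AH+H^TAH$ has Frobenius norm $o(\sigma)$. This difference therefore has standard deviation $o(\sigma)$. Since $ER(e)=0$, its mean is $\operatorname{tr}(A\Delta)+o(\sigma)$ by (b).

Finally, take i.i.d. uniform variables $U_i$ on $[-1,1]$, and set $x_i=\operatorname{sgn}(U_i+\tilde\omega_i)$ and $\xi_i=\operatorname{sgn}(U_i)$. The martingale differences $d_i=e_i-\xi_i$ have conditional variance at most $2\tau$. We have
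$$R(e)-R(\xi)=b^Td+2\sum_{l<i}A_{il}d_ie_l+2\sum_{l<i}A_{il}\xi_id_l.$$
Each term is a martingale sum with variance $O(\tau\sigma^2)$. Hence
$$E|R(e)-R(\xi)|\le C\sqrt\tau\,\sigma,\tag{D.3}$$
which proves (c). ∎

Bound (D.3) uses only $|\tilde\omega_i|\le\tau$. It therefore also holds for $x\sim P_\mu$, with $e=x-\mu$ and $\tau=\|\mu\|_\infty$.

**Lemma 5.** *There is $C=C(K,\zeta)$ such that, for large $n$, every nonzero centered quadratic $R$ and every $t\le(1-\zeta)\{R(\mu)+(1-\beta^2)\operatorname{tr}(A\Delta)\}$ satisfy*
$$P_0(R>t)\ge\exp\{-(1+\zeta)^2\mathcal I-C\}.$$

*Proof.* If $t\le c_0\sigma$, use (F1). Otherwise Lemma 4(b) gives $E_\nu R-t\ge\zeta c_0\sigma/2$. Put $q=(1+\zeta)(1+\eta)/\eta$. Hölder's inequality with exponents $1+\eta$, $q/\zeta$ and $q$ gives
$$\zeta c_0\sigma/2\le E_\nu(|R|1_{R>t})\le\|d\nu/dP_0\|_{1+\eta}\,\|R\|_{q/\zeta}\,P_0(R>t)^{1/q}.$$
Apply Lemma 4(a) and (F1), and raise both sides to the power $q$. ∎

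Below we apply these deterministic lemmas on events whose probability tends to one.

### E. Proof of Theorem 1

**Part (a).** Here $\mathcal C\to\infty$. Put $\zeta=\epsilon/10$ and $y_r=(1-\zeta)u_r$. Proposition 1(a) gives $\bar y\le\rho_{\max}^2$ and $\|y\|^2\le\lambda$. As a function of the signs, $W^\circ$ is a positive multiple of $R(x)=x^T\Delta(y)x$. Let $t=(1-2\zeta)\lambda$.

The polynomial $R$ is affine in each variable, and $\cosh w\le e^{w^2/2}$. Replacing the signs by standard normal variables one at a time thus gives
$$E_0e^{R/2}\le\det\{I-\Delta(y)\}^{-1/2}$$
whenever $I-\Delta(y)\succ0$. By Lemma 2, with probability tending to one,
$$P_0(R\ge t)\le\exp\Big\{-\frac t2+\frac12\sum_r\varphi(u_r)+o(\lambda)\Big\}\le e^{-(1-5\zeta)\mathcal C}.$$
The conditional expected number of inactive scores reaching $t$ is then $o(m)$. By Markov's inequality, fewer than $m$ do so with probability tending to one.

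For the active column, $R=\sum_{i\ne l}\langle x_iv_i,x_lv_l\rangle$, with $v_i$ as in Lemma 2. The vectors $x_iv_i$ are i.i.d. with second moment matrix $\operatorname{diag}(y)/n$. Their mean is $\theta\sqrt{y_r/n}$ times the $r$th coordinate vector. The usual U-statistic formulas give
$$ER=(n-1)\theta^2y_r\ge(1-1/n)(1-\zeta)\lambda,\qquad \operatorname{Var}R\le4ER+2\lambda.$$
By Chebyshev's inequality, $R>t$ with probability tending to one, uniformly in $(r,\theta)$.

**Part (b).** Suppose that $\inf\Pi_W\to1$ along a subsequence, and take $\Omega=\{R>t\}$ from Lemma 1. Since $P_0(\Omega)\to0$, (F1) implies $t\ge0$ for large $n$.

*Step 1: successful patterns.* Call $r$ *good* if $P_{\pm\mu_r}(R>t)>1-c_0$ for both signs. By Lemma 1 and Markov's inequality,
$$\max_rP(r\text{ is not good})\to0.\tag{E.1}$$
For good $r$, (F1) forces $R(\pm\mu_r)>t$. Averaging over the sign gives
$$\mu_r^TA\mu_r>t.\tag{E.2}$$

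*Step 2: choice of moments.* Fix $\zeta\in(0,1/3)$. Choose $K$ so that $y\le(1+\zeta)\varphi(-y)$ for all $y>K$. Call $r$ *heavy* if $y_r^*>K$, and *light* otherwise. Define
$$\pi_0=\sum_{r\text{ heavy}}y_r^*/a_r,\qquad y_r=(1+3\zeta)y_r^*1_{r\text{ light}},\qquad y_r'=y_r1_{r\text{ good}}.$$
Proposition 1(a) gives $\bar y\le2\rho_{\max}^2$ and $\|y\|^2=O(\mathcal C)$. Let $r_0$ minimize $a_r$. Put $\mu=\pm\sqrt{(1+3\zeta)\pi_0}\,\mu_{r_0}$, choosing the sign so that $b^T\mu\ge0$.

Since $\Sigma(y')\preceq\Sigma(y)$, Lemma 2 and (A2) show that $\Sigma(y')$ and $\mu$ meet the assumptions of Section D with probability tending to one. By (E.1), $r_0$ is good with probability tending to one, in which case $R\ne0$. Also $\sum(y_r-y'_r)/a_r=o_P(1)$. Now
$$\operatorname{tr}\{A\Delta(y')\}=\sum_r\frac{y_r'}{a_r}\mu_r^TA\mu_r,$$
so (E.2) and $\sum y_r^*/a_r=1$ give
$$R(\mu)+(1-\beta^2)\operatorname{tr}\{A\Delta(y')\}\ge\{1+3\zeta-o_P(1)\}t.\tag{E.3}$$

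*Step 3: the cost of these moments.* Apply Lemma 3 to the light patterns, with $q_r=\min\{1,ny_r/(\rho_{\max}\Lambda)^2\}$. Then $\sum q_r\le2n^2/\Lambda^2$. As (A2) implies $\Lambda^2=o(n)$, we get $\Gamma=O_P(1)$. By (E.1),
$$\|\Delta(y)-\Delta(y')\|_F^2\le\Gamma\Big(\sum_{r\text{ not good}}y_r^2+2\rho_{\max}^4\Lambda^2\Big)=o_P(1+\mathcal C).$$

The function $\operatorname{tr}\Delta-\log\det(I+\Delta)$ has gradient $\Delta(I+\Delta)^{-1}$. On the segment from $\Delta(y)$ to $\Delta(y')$ we have $I+\Delta\succeq I/2$, so the gradient has Frobenius norm $O_P(\sqrt{1+\mathcal C})$. Replacing $y'$ by $y$ therefore changes $\mathcal I$ by $o_P(1+\mathcal C)$.

We have $\varphi(-cy)\le c^2\varphi(-y)$ for $c\ge1$ and $y\ge0$, and
$$n\beta^2=(1+3\zeta)\pi_0a_{r_0}\le(1+3\zeta)(1+\zeta)\sum_{r\text{ heavy}}\varphi(-y_r^*).$$
Lemma 2 and Proposition 1(a) now yield $\mathcal I\le(1+3\zeta)^2\mathcal C+o_P(1+\mathcal C)$.

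*Step 4: contradiction.* Since $(1-\zeta)(1+3\zeta)>1+\zeta$, (E.3) lets us apply Lemma 5 at the threshold $(1+\zeta)t$. For small enough $\zeta$, with probability tending to one,
$$P_0\{R>(1+\zeta)t\}\ge\exp\{-(1+\epsilon/2)\mathcal C-C\}.\tag{E.4}$$
This contradicts $P_0(\Omega)\le L^2e^{-L}$, because $L\ge(1+\epsilon)\mathcal C$ and $L\to\infty$.

**Part (c).** On signs, $k_2(x,x')=c_1+c_2(x+x')+c_3xx'$ with $c_3>0$. U-centering is the orthogonal projection that removes off-diagonal arrays of the form $w_i+w_l$. With $\bar x=n^{-1}\sum x_i$, it gives
$$\sum_{i\ne l}a^*_{il}b^*_{il}=c_3\sum_{i\ne l}a^*_{il}x_ix_l,\qquad b^*_{il}=c_3\{(x_i-\bar x)(x_l-\bar x)+O(1/n)\}.$$
Hence $\widehat{\rm CMC}=R(x)/V(x)$, where $R$ is a centered quadratic and $V^2=(1-\bar x^2)^2+O(1/n)$. Outside $\mathcal B=\{\bar x^2>\rho_{\max}\}$ we have $V=1+o(1)$ uniformly. Hoeffding's inequality gives $P_0(\mathcal B)\le2e^{-n\rho_{\max}/2}$ and $\max_rP_{\pm\mu_r}(\mathcal B)\to0$.

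The proof of Lemma 1 gives the same two bounds for a set $\Omega=\{\widehat{\rm CMC}>t_0\}$, and (F1) again gives $t_0\ge0$. With $t=t_0/\sqrt{1+\zeta}$, outside $\mathcal B$ we have
$$\{R>(1+\zeta)t\}\subset\Omega\subset\{R>t\}.$$
Thus (E.1)–(E.4) still hold. The left side of (E.4) is at most $L^2e^{-L}+2e^{-n\rho_{\max}/2}$. This is again a contradiction, since $n\rho_{\max}\to\infty$ and $\mathcal C\le n\rho_{\max}^2/2$. ∎

### F. Proof of Theorem 2

We need a version of the regularity lemma of Diakonikolas et al. (2014), and include a short proof. Given $\tau\in(0,1)$ and $K$, call a polynomial $Q$ *settled* if it is $\tau$-regular or $|E_0Q|\ge K\operatorname{sd}(Q)$.

**Lemma 6.** *For each $\delta>0$ there is $j=j(\delta,\tau,K)$ with the following property. Every polynomial of degree at most two has a decision tree of depth at most $j$ whose restriction at a $P_0$-random leaf is settled with probability at least $1-\delta$.*

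*Proof.* Normalize an unsettled $Q$ so that $\|Q\|_2=1$. Query a most influential variable repeatedly, stopping when the restriction is settled or after $j_1$ queries. The total influence lies between the variance and twice the variance. Each query reduces its conditional expectation by the influence of the queried variable, hence by at least a fraction $\tau/2$.

Let $U$ be the event that the final restriction is unsettled. On $U$, its second moment is at most $1+K^2$ times its total influence. For large $j_1$, therefore,
$$E_0(Q^21_U)\le2(1+K^2)(1-\tau/2)^{j_1}\le1/2.$$
By (F1), $1/2\le E_0(Q^21_{U^c})\le9P_0(U^c)^{1/2}$. One round thus succeeds with probability at least $1/324$. Repeat at the unsettled leaves a bounded number of times. ∎

**Attainability.** By passing to subsequences, we may assume that $N^*/N$ is bounded away from zero. Fix a small $\zeta>0$ and put $N'=\min\{N,\lfloor(1-\zeta)N^*\rfloor\}$. Choose $M$ groups of $N'$ patterns that together cover $\min(N,MN')$ patterns. Since $n\rho^2/N'\to0$, each group has capacity $(1+o(1))LN^*/N'$. Apply Theorem 1(a) to each group, and then let $\zeta\to0$.

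**Converse.** By the union bound it suffices to take $M=1$. We may assume $N^*\le N$.

*Step 1: the design.* We may also assume $N\le N_0:=\lfloor n^2/\Lambda^3\rfloor$. Otherwise some subfamily of $N_0$ patterns has average retention probability at least $\overline\Pi$. By (A2), that subfamily satisfies the theorem's assumptions and $N^*/N_0\to0$, so the result for it suffices.

Apply Lemma 3 with $q_r=1$ and $\vartheta\to0$ slowly. Since $\Gamma\ge1-1/n$, it gives $\Gamma=1+o_P(1)$. For $\Sigma_0=N^{-1}\sum\mu_r\mu_r^T$, Lemma 2 gives
$$E\|\Sigma_0\|\le2n\rho^2/N+\rho^2\Lambda=o(1/\log n).$$
We work on events of probability tending to one on which $\Gamma\le1+o(1)$ and $\|\Sigma_0\|\log n\to0$. Let $\bar P=(2N)^{-1}\sum_{r,\pm}P_{\pm\mu_r}$. By Lemma 1, we need to show $\bar P(\Omega)\le N^*/N+o(1)$.

*Step 2: settled polynomials.* Fix $\delta\in(0,1/4)$, take $\tau$ from (F3), and take $K$ large in terms of $\delta$ and $\tau$. Apply Lemma 6 to $R-t$. Under each $P_{\pm\mu_r}$, a leaf has probability at most $(1+\rho)^j=1+o(1)$ times its $P_0$-probability. Given the leaf, the unqueried coordinates keep their law.

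View each restriction as a polynomial on the whole cube. Its positive set has $P_0$-measure at most $2^jL^2e^{-L}$. It is therefore enough to prove, uniformly over settled polynomials $R-t$ with $P_0(R>t)\le2^jL^2e^{-L}$, that
$$\bar P(R>t)\le(1+\delta)^3N^*/N+2\delta+o(1).\tag{F.1}$$
If $R=0$, the set is empty. Otherwise normalize $\sigma=1$. By (F1), $t>0$, so either $R$ is $\tau$-regular or $t\ge K$.

*Step 3: the required shift.* There is $h>0$ such that
$$P_0(R>t-h-\tau/3)\le\delta,\qquad P_0\{R>t-(1+\delta)h+\tau/3\}\ge\delta/2.\tag{F.2}$$
If $t\ge K$, take $h=t/(1+\delta/2)$ and use Chebyshev's inequality. If $R$ is regular, choose $z$ with $P_0(R>z)\le\delta\le P_0(R\ge z)$. By (F3), $P_0(R>z+\tau)\ge\delta/2$, so $t>z+\tau$ for large $n$. Then $h=t-z-\tau/3$ satisfies (F.2).

Let $\mathcal G=\{r:\mu_r^TA\mu_r\ge h\}$. For $x\sim P_\mu$ and $e=x-\mu$,
$$R(x)=R(e)+\mu^TA\mu+b^T\mu+2\mu^TAe.$$
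Averaged over $\mu=\pm\mu_r$, the last two terms have second moments $O(\|\Sigma_0\|)=o(1)$. Coupling (D.3) and the first part of (F.2) give
$$\bar P(R>t)\le|\mathcal G|/N+\delta+o(1).\tag{F.3}$$

*Step 4: counting the covered patterns.* If $|\mathcal G|\le\delta N$, then (F.1) follows. Otherwise put $y_r=(1+\delta)n\rho^2/|\mathcal G|$ on $\mathcal G$ and $y_r=0$ elsewhere. Then
$$\Sigma(y)\preceq2\delta^{-1}\Sigma_0,\qquad \operatorname{tr}\{A\Delta(y)\}\ge(1+\delta)h.$$
Apply Lemma 4 with $\Sigma=\Sigma(y)$, $\beta=0$ and $\zeta=\delta$. Part (c) and the second part of (F.2) give $\nu(R>t)\ge\delta/4$ for large $n$. By part (a) and Hölder's inequality,
$$-\log P_0(R>t)\le(1+\delta)\mathcal I+O(1).$$
Since $\|\Delta(y)\|\to0$ and $\Gamma\le1+o(1)$,
$$\mathcal I=\frac{1+o(1)}4\|\Delta(y)\|_F^2\le(1+o(1))(1+\delta)^2\frac{LN^*}{|\mathcal G|}.$$
On the other hand, $-\log P_0(R>t)\ge(1-o(1))L$. Hence $|\mathcal G|\le(1+o(1))(1+\delta)^3N^*$, and (F.3) proves (F.1). The unsettled leaves contribute at most $\delta+o(1)$. Letting $\delta\to0$ completes the proof. ∎
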